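# The Price of Removing Enablers: An Exponential Trade-off between Default Negation and Size in Causal Justifications of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Causal Justifications separate the facts that produce an effect from the *enablers*, which act through default negation. We study what this separation buys for finite normal programs whose input facts give the positions of some switches. We consider effects that are free of overdetermination, meaning that their but-for causes are always jointly sufficient. Every such effect with a polynomial-size circuit has a polynomial-size acyclic program whose justification is exactly the product of its but-for causes. All enablers cancel in this justification, and some positive program yields the same one. The main result is that removing them can nevertheless cost an exponential factor. For infinitely many $m$, we construct an effect on polynomially many multi-valued switches that has such a program with polynomial size and $O(m)$ negated atoms, while every program whose contributory causes are the but-for causes satisfies
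$$\text{size}\times 2^{\text{number of negated atoms}}\ \ge\ 2^{m}.$$
The bound is unconditional and optimal up to the constant in the exponent. For several effects on $N$ Boolean switches, polynomial-size programs with exact justifications may need $N/(\log N)^{20}$ negated atoms, whereas $O(\log N)$ suffice for the truth values.

## 1 Introduction

A logic program determines which atoms are true and also how they are derived. Several algebraic semantics turn these derivations into explanations. *Causal Graphs* (CG) (Cabalar et al. 2014) record what is used in a positive derivation. *Why-not Provenance* (Damásio et al. 2013) records how truth responds to changes in the program. They correspond to the two concepts of causation of Hall (2004), *production* and *dependence*. Cabalar and Fandinno (2017) combined them in *Extended Causal Justifications* (ECJ), where a fact that acts through default negation is an *enabler* or an *inhibitor*, and never a productive cause.

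Enablers give a way of keeping an irrelevant fact out of an explanation. Take the railway scenario of Hall (2000), with which Cabalar and Fandinno close their discussion. A switch sends a train along one of two tracks, and both lead to the station. Writing $\overline{switch}$ for the strong negation of $switch$, a first representation is the program $P_1$:
$$arrival\leftarrow train,\ switch\qquad\qquad arrival\leftarrow train,\ \overline{switch}$$
Given the facts $train$ and $switch$, it explains $arrival$ by $train*switch$, although the switch made no difference. Program $P_2$ consults the switch through default negation:
$$arrival\leftarrow train,\ \mathit{not}\ \overline{switch}\qquad\qquad arrival\leftarrow train,\ \mathit{not}\ switch$$
Its justification is $train+train*{\sim}switch=train$. Production now agrees with dependence, and negation has left no trace.

Of course, the single rule $arrival\leftarrow train$ does the same job. One may therefore suspect that enablers which cancel are a mere convenience. For truth values, the analogous suspicion is correct. A Boolean circuit becomes a positive program of linear size once the inputs come with their strong negations. Even without these, logarithmically many negations suffice, at a polynomial cost in size (Markov 1958; Fischer 1975).

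We prove that explanations behave differently. We work in the simplest causal setting, where there is neither pre-emption nor symmetric overdetermination, so that the but-for test identifies the causes. In this setting, enablers always make production agree with dependence at polynomial cost (Theorem 1). A positive program can also achieve the agreement, but it may have to be exponentially larger. Moreover, the blow-up persists when any polynomial-time reasoning, or indeed any reasoning at all, is allowed behind a limited number of negated atoms (Theorem 2). The number of negated atoms thus gives an infinite succinctness hierarchy, even among programs whose justifications mention no enabler.

Section 2 fixes the notions of cause. Section 3 gives the general construction, Section 4 the trade-off, and Section 5 its consequences for Boolean switches. Section 6 discusses related work. Appendix A states the published results that we use, and Appendix B contains the proofs.

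## 2 But-for causes and productive causes

A *switch* $j$ has a finite set of at least two positions. For each position $a$ there is an atom $(j,a)$, called a *fact*. A switch with two positions is *Boolean*, and its facts can be read as an atom and its strong negation. A set of facts is *consistent* if it has at most one fact per switch, and is a *situation* if it has exactly one. An *effect* $f$ is a set of situations. Circuits receive a set of facts as its characteristic vector. Logarithms are in base 2.

**Definition 1 (But-for cause).** Let $T\in f$. A set $K\subseteq T$ is *sufficient* if every situation containing $K$ belongs to $f$. A fact $e\in T$ is a *but-for cause* if $T\setminus\{e\}$ is not sufficient. We write $B(T)$ for the set of but-for causes. The effect is *free of overdetermination* if $B(T)$ is sufficient for every $T\in f$. □

Every sufficient subset of $T$ contains $B(T)$. Hence, an effect is free of overdetermination iff each of its situations has exactly one minimal sufficient subset. The arrival of the train is an example, with $B(T)=\{train\}$.

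A *program* $P$ is a finite set of rules
$$A\leftarrow A_1,\dots,A_u,\ \mathit{not}\ C_1,\dots,\mathit{not}\ C_v$$
whose heads are not facts. Auxiliary atoms and arbitrary recursion are allowed. The *size* $|P|$ is the number of atom occurrences, and $\nu(P)$ is the number of distinct atoms in the scope of *not*. Thus $P$ is *positive* iff $\nu(P)=0$.

For a situation $T$, consider the well-founded model of $P\cup T$ (Van Gelder et al. 1991). The *reduct* $P^T$ keeps the rules of $P$ whose atoms $C_i$ are all false in this model, and erases their negative literals. A positive program $R$ *derives $A$ from $M$* if $A$ is in the least model of $R\cup M$. An atom is true in the well-founded model iff $P^T$ derives it from $T$.

**Definition 2 (Productive cause).** A *productive cause* of an atom $g$ in $T$ is a minimal set $M\subseteq T$ from which $P^T$ derives $g$. A *contributory cause* is a fact that belongs to some productive cause. □

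To relate this to ECJ, label each fact of $T$ by itself and let $\mathbb W_T(g)$ be the value of $g$ in the causal well-founded model of $P\cup T$. Recall that values are built from labels with sum $+$, product $*$, application $\cdot$ and negation $\sim$, and that they form a Stone algebra. An *enabled justification* of $g$ is a sum-free term below $\mathbb W_T(g)$ in which no label is under an odd number of negations. Its doubly negated labels are its enablers.

**Proposition 1.** *For $M\subseteq T$, the reduct $P^T$ derives $g$ from $M$ iff $g$ has an enabled justification whose non-negated facts all belong to $M$.* □

Productive causes are therefore obtained by erasing enablers and rule labels from the enabled justifications and then minimising. This follows CG. Cabalar and Fandinno minimise before erasing the enablers. The two conventions coincide for the exact programs defined next.

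**Definition 3 (Tracking and exactness).** Let $f$ be free of overdetermination and let $g$ be an atom that is not a fact.

* $P$ *tracks* $f$ through $g$ if $g$ is true precisely in the situations $T\in f$, and in each of them its set of contributory causes is $B(T)$.
* $P$ is *exact* for $f$ through $g$ if, with its rules unlabelled, $\mathbb W_T(g)=\prod B(T)$ for $T\in f$ and $\mathbb W_T(g)=0$ for all other situations. □

For instance, $P_2$ is exact for the arrival, while $P_1$ does not track it. An exact program has $B(T)$ as its only productive cause, and so it tracks $f$ (Appendix B.1). Tracking is much weaker. It allows spurious enablers, and it allows many productive causes, none of which need be sufficient. All our constructions are exact, while the main lower bound only assumes tracking.

## 3 Production can match dependence

Every effect that is free of overdetermination has a positive exact program: take one rule $g\leftarrow B$ for each set $B$ of the form $B(T)$. This may need exponentially many rules. Enablers avoid the enumeration.

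**Theorem 1.** *Let $f$ be free of overdetermination, on $N$ switches with $n$ facts in total, and decided by a Boolean circuit of size $s$. Then $f$ has an acyclic exact program $P$ of size polynomial in $n$ and $s$, with $\nu(P)\le 2N+O(\log n)$.* □

The program first performs the but-for test on each switch. It passes the answers through default negation, which discards their derivations. It then uses positively just the switches that passed the test.

Some hypothesis on overdetermination is needed. For arbitrary effects, the natural requirement is that the productive causes be the minimal sufficient sets. If the effect is a monotone Boolean function, the reduct for the all-true situation is then a positive program computing it. Such a program has exponential size for the polynomial-time function of Tardos (1988). This is the argument of Ikenmeyer et al. (2019) in another vocabulary.

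## 4 The price of removing enablers

The argument just given is useless in the absence of overdetermination, because each single situation is then explained by one rule. Any lower bound must come from the need to serve many situations with few reducts.

Let $k$ be a sufficiently large power of two, and put
$$Q=k^{20},\qquad q=k^{16},\qquad d=80k,\qquad m=k\log k .$$
Let $\mathbb F$ be the field with $Q$ elements and let $G$ be an additive subgroup with $q$ elements. There is one switch for each $j\in\mathbb F\setminus\{0\}$, and its positions are the elements of $G$. Let $\Pi$ be the set of the $Q^d$ polynomials
$$p(X)=X^{2d+1}+\sum_{i=1}^{d}c_iX^{2i-1},\qquad c_i\in\mathbb F .$$

**Definition 4 (The effect $f_k$).** The *pattern* of $p\in\Pi$ is
$$H_p=\{(j,p(j)) : j\neq0,\ p(j)\in G\}.$$
A situation belongs to $f_k$ iff it contains some pattern. □

A pattern constrains only about a $k^{-4}$ fraction of the switches. Even so, any two patterns contradict each other, and the pattern in a situation can be found by list decoding. The other switches play the role of the railway switch: an efficient program consults them, but must not report them as causes.

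**Theorem 2 (Main theorem).** *For every sufficiently large power of two $k$, the effect $f_k$ is free of overdetermination, and:*

1. *it has an acyclic exact program of size $m^{O(1)}$ with $O(m)$ negated atoms;*
2. *it has a positive exact program of size $2^{O(m)}$;*
3. *every program $P$ that tracks it satisfies $|P|\cdot2^{\nu(P)}\ge2^m$.* □

The first two items show that the third is optimal, up to the constant in the exponent, at both ends of the trade-off. Taking the least admissible $k$ with $m\ge2t$ gives the hierarchy announced above.

**Corollary 1.** *For every $t\ge2$ there is an acyclic program over multi-valued switches, with size $t^{O(1)}$ and $O(t)$ negated atoms, and an atom $g$ such that:*

1. *in every situation, the value of $g$ is $0$ or a product of facts, and some positive program gives $g$ the same values;*
2. *every program with at most $t$ negated atoms that gives $g$ the same truth values and contributory causes has size at least $2^t$.* □

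The lower bound is proved by planting a random pattern and setting the other switches at random. A small positive program is very unlikely to depend on the whole pattern without also depending on some other switch. It remains to note that $P$ has at most $2^{\nu(P)}$ reducts.

We never use how the truth values of the negated atoms are obtained. The bound therefore also holds if one stable model is selected in each situation and $P^T$ is replaced by its reduct (Gelfond and Lifschitz 1988). It holds even if those truth values are supplied by an oracle that sees the whole situation.

## 5 Boolean switches and the number of negated atoms

The next result shows that the bound adds up over independent effects. A program cannot avoid it by sharing its negated atoms among them.

**Theorem 3.** *Take $r$ copies of $f_k$ on disjoint sets of switches. If a program $P$ tracks all of them, through atoms $g_1,\dots,g_r$, then $|P|\cdot 2^{\nu(P)/r}\ge2^m$.* □

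We may now write each position in binary. For the resulting Boolean switches we prove the lower bound for exact programs, and do not claim it for mere tracking.

**Theorem 4.** *Each of the following holds, for infinitely many $N$, for some family of effects on disjoint sets of Boolean switches, with $N$ switches in total. In both cases, the effects are free of overdetermination and have a common acyclic exact program of size $N^{O(1)}$ with $O(N)$ negated atoms.*

1. *Every common exact program with at most $N/(\log N)^{20}$ negated atoms has size $N^{\Omega(\log\log N)}$.*
2. *For any $\varepsilon>0$ fixed in advance, every common exact program with at most $N^{1-\varepsilon}$ negated atoms has size at least $2^{N^{c}}$, where $c>0$ depends only on $\varepsilon$.* □

By Fischer's theorem, the truth values of these effects are computed by polynomial-size programs with $O(\log N)$ negated atoms, even without using strong negation. Obtaining their justifications at polynomial size takes almost one negated atom per switch.

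## 6 Conclusions and other related work

Enablers are a computational resource. In the absence of overdetermination, they allow a program to report exactly the but-for causes at polynomial cost. For some effects, cutting the number of negated atoms by a constant factor makes that cost exponential, although no enabler survives in the justifications.

The closest earlier results concern *hazard-free* circuits. For Boolean switches, a positive exact program is essentially a circuit, possibly cyclic, without hazards on the value 1. Ikenmeyer et al. (2019) and Jukna (2021) proved exponential lower bounds for hazard-free circuits by fixing one input and extracting a hard monotone function, the hazard derivative. In our setting, the derivative at a situation of the effect is just a disjunction. Ikenmeyer et al. (2023) and Arazi and Shpilka (2024) went beyond derivatives for formulas, using the multiplexer and random functions among other examples. These works have no counterpart of default negation, and so they concern the case $\nu=0$.

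Lower bounds with few negations have been studied for ordinary circuits. For instance, Amano and Maruoka (2005) allow $\frac16\log\log n$ NOT gates, and fixing the values of those gates is a standard step in that area. By Fischer's theorem, allowing $\lceil\log(n+1)\rceil$ of them amounts to allowing arbitrary circuits. Our results imply no such general lower bound. They reach almost linearly many negations because a justification describes a reduct on all the subsets of a situation.

The proof uses the approximation method of Razborov (1985). Graphs of polynomials were used in this method by Andreev (1985), and bounded independence by Harnik and Raz (2000) and Cavalar et al. (2022). Our spread families are a form of robust sunflower (Rossman 2014; Alweiss et al. 2021). De Rezende and Vinyals (2025) use sunflowers with one symbol per coordinate, and Cavalar et al. (2026) and Sheshadri (2026) study derandomised versions. We add three ingredients. The patterns are sparse, pairwise contradictory and decodable from any completion. Both test inputs are drawn from a single situation, so that they share a reduct. Finally, a second approximation lets us assume only that the *union* of the productive causes is correct.

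Minimal sufficient sets are the sufficient reasons of Darwiche and Hirth (2020), and their uniqueness is a one-sided form of the stability of Berry (1978). Thapa and Staab (2026) study intervention-based causes for stratified Datalog. Succinctness results such as those of Shen and Zhao (2014) compare formalisms by their models, without regard to explanations.

Several questions remain open. Our $m$ is only about the twentieth root of the number of switches, and we have not tried to optimise this. We do not know whether a single negated atom can already save a superpolynomial factor among exact programs. The proof also does not cover disjunctive programs.

## References

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194.

Amano, K. and Maruoka, A. 2005. A superpolynomial lower bound for a circuit computing the clique function with at most (1/6) log log n negation gates. *SIAM J. Comput.* 35.

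Andreev, A. E. 1985. On a method for obtaining lower bounds for the complexity of individual monotone functions. *Soviet Math. Doklady* 31.

Arazi, L. L. and Shpilka, A. 2024. On the complexity of hazard-free formulas. arXiv:2411.09026.

Balbes, R. and Dwinger, P. 1974. *Distributive Lattices*. University of Missouri Press.

Berry, G. 1978. Stable models of typed λ-calculi. In *Proc. ICALP*.

Cabalar, P. and Fandinno, J. 2017. Enablers and inhibitors in causal justifications of logic programs. *TPLP* 17. arXiv:1602.06897.

Cabalar, P., Fandinno, J. and Fink, M. 2014. Causal graph justifications of logic programs. *TPLP* 14.

Cavalar, B., Fabris, T. B., Mukhopadhyay, P., Srinivasan, S. and Yehudayoff, A. 2026. Derandomized sunflowers and radical lower bounds. arXiv:2611.23109.

Cavalar, B., Kumar, M. and Rossman, B. 2022. Monotone circuit lower bounds from robust sunflowers. *Algorithmica* 84.

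Damásio, C. V., Analyti, A. and Antoniou, G. 2013. Justifications for logic programming. In *Proc. LPNMR*.

Darwiche, A. and Hirth, A. 2020. On the reasons behind decisions. In *Proc. ECAI*.

de Rezende, S. F. and Vinyals, M. 2025. Lifting with colourful sunflowers. In *Proc. CCC*.

Fischer, M. J. 1975. The complexity of negation-limited networks: a brief survey. In *Automata Theory and Formal Languages*, LNCS 33.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP*.

Guruswami, V. and Sudan, M. 1999. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory* 45.

Hall, N. 2000. Causation and the price of transitivity. *Journal of Philosophy* 97.

Hall, N. 2004. Two concepts of causation. In *Causation and Counterfactuals*. MIT Press.

Harnik, D. and Raz, R. 2000. Higher lower bounds on monotone size. In *Proc. STOC*.

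Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A. and Sreenivasaiah, K. 2019. On the complexity of hazard-free circuits. *J. ACM* 66.

Ikenmeyer, C., Komarath, B. and Saurabh, N. 2023. Karchmer–Wigderson games for hazard-free computation. In *Proc. ITCS*.

Jukna, S. 2021. Notes on hazard-free circuits. *SIAM J. Discrete Math.* 35.

Lidl, R. and Niederreiter, H. 1997. *Finite Fields*, 2nd ed. Cambridge University Press.

Markov, A. A. 1958. On the inversion complexity of a system of functions. *J. ACM* 5.

Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Math. Doklady* 31.

Rossman, B. 2014. The monotone complexity of k-clique on random graphs. *SIAM J. Comput.* 43.

Shen, Y. and Zhao, X. 2014. Canonical logic programs are succinctly incomparable with propositional formulas. arXiv:1412.0320.

Sheshadri, K. 2026. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611.

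Tardos, É. 1988. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8.

Thapa, R. B. and Staab, S. 2026. Causal explanations for stratified Datalog. arXiv:2608.21141.

Van Gelder, A., Ross, K. A. and Schlipf, J. S. 1991. The well-founded semantics for general logic programs. *J. ACM* 38.

## Appendix A. Auxiliary results

Let $\mathbf 3$ be the chain $0<\frac12<1$, with $+$ as maximum, $*$ as minimum, ${\sim}0=1$ and ${\sim}\frac12={\sim}1=0$.

**A1** (see Balbes and Dwinger 1974). An identity in $+,*,\sim,0,1$ that holds in $\mathbf 3$ holds in every Stone algebra.

**A2** (Fischer 1975). A Boolean circuit of size $s$, with $n$ inputs and any number of outputs, has an equivalent circuit of size $O(s)+n^{O(1)}$ with at most $\lceil\log(n+1)\rceil$ NOT gates.

**A3** (Weil's bound; Lidl and Niederreiter 1997, Theorem 5.38). Let $\chi$ be a nontrivial additive character of a field $\mathbb F$ of characteristic 2 with $Q$ elements. If a polynomial $w$ over $\mathbb F$ has odd degree $\ell$, then $|\sum_{x\in\mathbb F}\chi(w(x))|\le(\ell-1)\sqrt Q$.

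**A4** (Guruswami and Sudan 1999). Given values at $N$ distinct points of $\mathbb F$, all polynomials of degree at most $\ell$ that agree with more than $\sqrt{\ell N}$ of them can be listed in time polynomial in $|\mathbb F|$.

## Appendix B. Proofs of Theorems

### B.1 Proof of Proposition 1

Interpret application in $\mathbf 3$ as minimum. All the axioms of ECJ values then hold in $\mathbf 3$, so every assignment to the labels extends to a homomorphism. Let $h$ assign $\frac12$ to the facts in $T\setminus M$ and $1$ to all other labels.

The map $\mathbf 3\to\{0,1\}$ that sends nonzero values to 1 is also a homomorphism. Its composition with $h$ sends every label to 1, and so turns the causal alternating fixpoint into the ordinary one. Let $\mathbb U$ be the greatest causal fixpoint. It follows that $h({\sim}\mathbb U(C))$ is 1 if $C$ is false in the well-founded model, and 0 otherwise.

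On atoms, $\mathbb W_T$ is the least model of the program obtained by replacing each $\mathit{not}\ C$ with ${\sim}\mathbb U(C)$. Hence $h\circ\mathbb W_T$ is the least model of $P^T$ over $\mathbf 3$, with the facts of $T$ valued by $h$. Consequently,
$$h(\mathbb W_T(g))=1\quad\text{iff}\quad P^T\text{ derives }g\text{ from }M.\tag{1}$$

If $E$ is an enabled justification whose non-negated facts are in $M$, then $h(E)=1$, and so $h(\mathbb W_T(g))=1$. Conversely, write $\mathbb W_T(g)$ as a sum of sum-free terms in negation normal form. If its image is 1, some summand has image 1. That summand contains no ${\sim}l$ outside a double negation, since $h({\sim}l)=0$, and no non-negated fact outside $M$. □

For an exact program and $T\in f$, (1) says that $P^T$ derives $g$ from $M$ iff $M\supseteq B(T)$. For $T\notin f$ it says that $g$ is not derived. Thus exactness implies tracking.

### B.2 Proof of Theorem 1

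In this subsection, $f$ is free of overdetermination.

**Lemma B.1.** *If $T\in f$ and a situation $T'$ contains $B(T)$, then $T'\in f$ and $B(T')=B(T)$.*

*Proof.* The set $B(T)$ is sufficient, so $T'\in f$ and $B(T')\subseteq B(T)\subseteq T$. Then $B(T')$ is a sufficient subset of $T$, and so it contains $B(T)$. □

This also shows that the positive program at the start of Section 3 is exact.

**Lemma B.2.** *Suppose that one circuit maps each situation $T$ to a string $c(T)$ of $b$ bits. Suppose that a second circuit computes from $c(T)$ whether $T\in f$ and, if so, which switches occur in $B(T)$. If both have size at most $s$, then $f$ has an acyclic exact program of size $O(s+b)+n^{O(1)}$ with at most $2b+\lceil\log(n+1)\rceil$ negated atoms.*

*Proof.* Fix a default position for each switch. For a consistent set $S$, let $T_S$ be its completion with default positions. The program has four layers.

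1. Apply A2 to a circuit that maps $S$ to the bits of $c(T_S)$ and their complements. Write each AND gate as one rule, each OR gate as two rules, and each NOT gate as a rule $A\leftarrow\mathit{not}\ A'$. Call the output atoms $z_i$ and $z_i'$, respectively.
2. Add $u_i\leftarrow\mathit{not}\ z_i'$ and $u_i'\leftarrow\mathit{not}\ z_i$.
3. Push the negations of the second circuit to its inputs, and write it as positive rules over the $u_i$ and $u_i'$. Its outputs are $found$, meaning that the effect holds, and $skip_j$, meaning that switch $j$ does not occur among the but-for causes.
4. For each switch $j$ and position $a$, add $ok_j\leftarrow skip_j$ and $ok_j\leftarrow(j,a)$. Finally, add $g\leftarrow found,ok_1,\dots,ok_N$.

The bounds on size and negated atoms are immediate.

Fix a situation $T$ and let $e_j$ be its fact for switch $j$. The program is acyclic and unlabelled, so unfolding it gives a term for $\mathbb W_T(g)$ in $+,*,\sim$ and the facts of $T$. By A1, it suffices to check exactness under each assignment $h:T\to\mathbf 3$. Let $S=\{e\in T:h(e)>0\}$.

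An atom of the first layer has nonzero value iff its gate outputs 1 on $S$. The atoms of the second layer therefore have values in $\{0,1\}$, namely the bits of $c(T_S)$ and their complements. The third layer is then Boolean too. So the value of $g$ is 0 if $T_S\notin f$, and otherwise it is
$$\min\{h(e_j): j\text{ occurs in }B(T_S)\}.$$

If $T\in f$ and $B(T)\subseteq S$, Lemma B.1 gives $T_S\in f$ and $B(T_S)=B(T)$. The value is then $h(\prod B(T))$, as required. In every other case the required value is 0. If the value of $g$ were nonzero, we would have $T_S\in f$ and $B(T_S)\subseteq S\subseteq T$. Lemma B.1 would give $T\in f$ and $B(T)=B(T_S)\subseteq S$, which is the first case. □

*Proof of Theorem 1.* Let $c(T)$ have one bit for $T\in f$ and one bit per switch, telling whether changing that switch alone can give a situation outside $f$. These $N+1$ bits are computed with $n+1$ copies of the circuit for $f$. Apply Lemma B.2. □

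### B.3 Proof of Theorem 2, items 1 and 2

Put $\alpha=q/Q=k^{-4}$.

**Lemma B.3.**

(a) *For uniform $p\in\Pi$, the values of $p$ at any $d$ distinct nonzero points are independent and uniform in $\mathbb F$.*

(b) *Every pattern has at least $k^{16}/2$ facts.*

(c) *If $p\neq p'$, then $H_p$ and $H_{p'}$ give different positions to at least two switches.*

*Proof.* (a) We have $p(j)=j^{2d+1}+j\,w(j^2)$, where $w$ is a uniform polynomial of degree less than $d$. Squaring is injective on $\mathbb F$, so the claim follows by interpolation.

(b) Fix a nontrivial additive character $\chi$, and let $G^\perp=\{u:\chi(ua)=1\text{ for all }a\in G\}$. This set has $1/\alpha$ elements, and the indicator of $G$ is $\alpha\sum_{u\in G^\perp}\chi(ux)$. By A3, the number of $j\in\mathbb F$ with $p(j)\in G$ is at least
$$\alpha Q-2d\sqrt Q=k^{16}-160k^{11}.$$
Discarding $j=0$ leaves at least $k^{16}/2$.

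(c) The number of $j\in\mathbb F$ with both $p(j)$ and $p'(j)$ in $G$ is
$$\alpha^2\sum_{u,v\in G^\perp}\ \sum_{j\in\mathbb F}\chi\big(up(j)+vp'(j)\big).$$
Distinct monic polynomials are linearly independent. Hence, for $(u,v)\neq(0,0)$, the polynomial $up+vp'$ is nonzero. It has only odd monomials, so its degree is odd. By A3, the count is at least $\alpha^2Q-2d\sqrt Q=k^{12}-160k^{11}$. The polynomials $p$ and $p'$ agree at fewer than $2d$ points, one of which is 0. For large $k$, at least two points remain. □

By (c), a situation $T\in f_k$ contains exactly one pattern $H_p$. This pattern is sufficient. If we change one of its switches, the new situation does not contain $H_p$, and by (c) it contains no other pattern. Thus $B(T)=H_p$, and $f_k$ is free of overdetermination.

The rules $g\leftarrow H_p$ form a positive exact program of size at most $Q^{d+1}=2^{O(m)}$. This proves item 2.

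For item 1, read $T$ as a list of values at the nonzero points of $\mathbb F$. If $H_p\subseteq T$, then $p$ agrees with at least $k^{16}/2>\sqrt{(2d+1)Q}$ of them. By A4, we can list the candidates in time $k^{O(1)}$, and then test each of them. Let $c(T)$ consist of one bit for $T\in f_k$ and the coefficients of $p$, or zeros if there is no such $p$. It has $1+d\log Q=O(m)$ bits, and $H_p$ is computed from it in polynomial time. Lemma B.2 concludes the proof. □

### B.4 Proof of Theorem 2, item 3, and of Theorem 3

A *planted situation* is drawn as follows. Choose $p\in\Pi$ uniformly. Call a switch *free* if it does not occur in $H_p$. Give each free switch an independent uniform position, and let $Y$ be the set of these facts. Put $T=H_p\cup Y$.

Let $\kappa=k^{19}$. A nonempty family $\mathcal S$ of nonempty consistent sets, each of size at most $2k$, is *spread* if every set $U$ is contained in at most $\kappa^{-|U|}|\mathcal S|$ of its members.

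**Lemma B.4.** *For a fixed spread family $\mathcal S$, the probability that $Y$ contains no member of $\mathcal S$ is at most $k^{-74k}$.*

*Proof.* We first show that most members use only free switches. Let $w_j$ be the fraction of members that use switch $j$. Then $w_j\le q/\kappa=k^{-3}$ and $\sum_jw_j\le2k$. The fraction of members that use a non-free switch is at most
$$Z=\sum_j w_j\,[p(j)\in G].$$
By Lemma B.3(a),
$$\mathbb E Z^d=\sum_{j_1,\dots,j_d}w_{j_1}\cdots w_{j_d}\ \alpha^{|\{j_1,\dots,j_d\}|}\ \le\ (dk^{-3}+2k\alpha)^d .$$
For the inequality, sum over the indices from last to first. Repeating an earlier index contributes at most $dk^{-3}$, and taking a new one contributes at most $2k\alpha$. Markov's inequality gives $\Pr[Z\ge\frac12]\le(164/k^2)^d$.

Now fix $p$ with $Z<\frac12$, and let $\mathcal S'$ consist of the members that use only free switches. Every set $U$ is contained in at most a $(2/\kappa)^{|U|}$ fraction of $\mathcal S'$. Let $V$ contain each fact of a free switch independently with probability $\lambda=1/(qd)$, and put
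$$X=\frac1{|\mathcal S'|}\sum_{S\in\mathcal S'}\lambda^{-|S|}\,[S\subseteq V].$$
Then $\mathbb EX=1$. For independent uniform $S,S'\in\mathcal S'$,
$$\mathbb EX^2=\mathbb E\,\lambda^{-|S\cap S'|}\le\mathbb E\sum_{U\subseteq S}\Big(\frac2{\lambda\kappa}\Big)^{|U|}\le\Big(1+\frac{160}{k^2}\Big)^{2k}\le e^{320/k}.$$
By Cauchy–Schwarz, $\Pr[X>0]\ge e^{-320/k}\ge1-320/k$. Let $V^*$ be the union of $d$ independent copies of $V$. It contains no member of $\mathcal S'$ with probability at most $(320/k)^d$. It contains each fact of a free switch independently, with probability at most $1/q$.

Finally, turn $V^*$ into $Y$ one free switch at a time, replacing its facts for that switch by one uniform fact. Condition on the facts of all other switches. Each member uses the current switch at most once. Hence, either some member is already contained, or containing a member amounts to meeting a fixed set $E$ of facts of this switch. The latter has probability at most $|E|/q$ before the replacement and exactly $|E|/q$ after it. So the failure probability never increases.

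The total failure probability is at most $(164/k^2)^{80k}+(320/k)^{80k}$, which is below $k^{-74k}$ for large $k$. □

Call $K$ a *core* of a family $\mathcal F$ if there is a spread family $\mathcal S$, with members disjoint from $K$, such that $K\cup S\in\mathcal F$ for all $S\in\mathcal S$.

**Lemma B.5.** *Let $1\le i\le2k$. Every family of more than $\kappa^i$ consistent sets of size $i$ has a core.*

*Proof.* Choose a maximal set $K$ that is contained in more than $\kappa^{i-|K|}$ members. It exists because the empty set qualifies, and necessarily $|K|<i$. Remove $K$ from those members to obtain $\mathcal S$. By maximality, a nonempty $U$ disjoint from $K$ is contained in at most $\kappa^{i-|K|-|U|}\le\kappa^{-|U|}|\mathcal S|$ members of $\mathcal S$. A set that meets $K$ is contained in none. □

Fix a positive program $R$ and an atom $g$. A *support* is a minimal set of facts from which $R$ derives $g$. We say that $R$ *fits* the planted situation $T$ if the union of the supports contained in $T$ is $H_p$.

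**Lemma B.6.** *A fixed positive program of size at most $s$, where $s\ge1$, fits a planted situation with probability at most $s\,k^{-k}$.*

*Proof.* Split long rules with new atoms, so that every body has at most two atoms. The supports do not change, and at most $s$ atoms occur as heads. Let $\mathcal N$ be the family of consistent sets that are unions of supports and have size in $(k,2k]$.

*The approximation.* We build a family $\mathcal F(A)$ for each atom $A$, and one further family $\mathcal F(\star)$. All members will be consistent sets of size at most $2k$. Initially $\mathcal F(e)=\{\{e\}\}$ for each fact $e$, $\mathcal F(\star)=\mathcal N$, and the other families are empty. Apply the following steps while they add something.

* *Rule step.* For a rule $A\leftarrow A_1,\dots,A_u$, take sets $K_i\in\mathcal F(A_i)$ of size at most $k$. If their union is consistent, add it to $\mathcal F(A)$. For $u=0$, the union is empty.
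* *Core step.* If one of the families has a core that is not yet a member, add it. Record one spread family witnessing that it is a core.

The process terminates, and it does not depend on the planted situation. At the end, each family has at most $\kappa^i$ minimal members of size $i\ge1$. Otherwise, Lemma B.5 would give a core of those members, which would belong to the family and be properly contained in one of them.

*Two likely events.* Consider the following conditions.

* (G1) $Y$ contains a member of every recorded spread family.
* (G2) $H_p$ contains no minimal member of size greater than $k$ of any of the final families.

Only the families of head atoms and of $\star$ matter here, and there are at most $s+1$ of them. There are fewer than $k^{36}$ facts, so each family undergoes at most $k^{72k}$ core steps. By Lemma B.3(a), a fixed consistent set of size $i\le2k$ is contained in $H_p$ with probability $Q^{-i}$. Using Lemma B.4 and $\kappa/Q=1/k$, the probability that (G1) or (G2) fails is at most
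$$(s+1)\Big(k^{72k}k^{-74k}+\sum_{i>k}k^{-i}\Big)\le s\,k^{-k}.$$
It remains to prove that $R$ does not fit $T$ when both conditions hold.

*Claim 1. If $A$ is an atom and $K\in\mathcal F(A)$, then $R$ derives $A$ from $K\cup Y$.*

Use induction on the construction. Facts and rule steps are immediate. If $K$ is added as a core, (G1) gives $S\subseteq Y$ such that $K\cup S$ was already a member. The hypothesis for $K\cup S$ is the claim for $K$.

*Claim 2. If $K\in\mathcal F(\star)\setminus\mathcal N$, then some $L\in\mathcal N$ satisfies $L\subseteq K\cup Y$ and $L\not\subseteq K$.*

The set $K$ was added as a core. So (G1) gives a nonempty $S\subseteq Y$, disjoint from $K$, such that $K\cup S$ was already a member. If $K\cup S\in\mathcal N$, take $L=K\cup S$. Otherwise, take the set $L$ given by induction for $K\cup S$.

*Claim 3. If $R$ derives $A$ from $M\subseteq H_p$, then $M$ contains a member of $\mathcal F(A)$ of size at most $k$.*

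Use induction on the derivation. Facts are immediate. For a rule, the hypothesis gives a set inside $M$ for each body atom. Their union is consistent, and so it belongs to $\mathcal F(A)$. It contains a minimal member, which has size at most $k$ by (G2).

*The contradiction.* Suppose that $R$ fits $T$, and let $M\subseteq T$ be a support. Then $M\subseteq H_p$. Claim 3 gives $K\subseteq M$ with $K\in\mathcal F(g)$ and $|K|\le k$. By Claim 1, the set $K\cup Y\subseteq T$ contains a support $M'$. Since $R$ fits $T$, this support avoids $Y$. Hence $M'\subseteq K\subseteq M$, and minimality gives $M=K$. Thus every support contained in $T$ has size at most $k$.

These supports cover $H_p$, which has more than $k$ facts. Joining them one at a time, we reach a set $L_0\subseteq H_p$ of size in $(k,2k]$. Then $L_0\in\mathcal N$, so $L_0$ contains a minimal member $K$ of $\mathcal F(\star)$. By (G2), $|K|\le k$, and so $K\notin\mathcal N$. Claim 2 now gives a union of supports that is contained in $T$ and meets $Y$. This contradicts the assumption that $R$ fits $T$. □

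*Proof of Theorem 3.* Draw independent planted situations $T_1,\dots,T_r$ for the copies, with patterns $H_{p_1},\dots,H_{p_r}$, and let $T$ be their union.

Fix a positive program $R$ of size at most $|P|$. Consider the event that $R$, with atom $g_i$, fits $T_i$, treating the facts of the other copies as ordinary atoms without rules. This event depends only on $T_i$. By Lemma B.6 and independence, all $r$ events hold with probability at most $(|P|\,k^{-k})^r$.

Since $P$ tracks the $i$-th copy, the productive causes of $g_i$ in $T$ have union $H_{p_i}\subseteq T_i$. They are therefore exactly the supports of $P^T$ for $g_i$ contained in $T_i$. So $P^T$ fits every $T_i$, for every outcome of the draw.

The reduct $P^T$ is determined by which negated atoms are false, so it is one of at most $2^{\nu(P)}$ fixed programs. The union bound gives
$$1\le2^{\nu(P)}\big(|P|\,k^{-k}\big)^r .$$
As $k^k=2^m$, this is the required inequality. The case $r=1$ is item 3 of Theorem 2. □

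### B.5 Proof of Theorem 4

Take $r$ copies of $f_k$. Identify $G$ with the strings of $16\log k$ bits, and replace each switch by that many Boolean switches. Their total number is
$$N=16\,r\,(k^{20}-1)\log k .$$
Write $\mathrm{bin}(M)$ for the encoding of a consistent set $M$ of facts. This encoding is a bijection on situations, and flipping one bit changes one original switch. By Lemma B.3(c), each encoded effect is therefore free of overdetermination, with but-for causes $\mathrm{bin}(H_p)$. It has a circuit of size $k^{O(1)}$ by Appendix B.3. Applying Theorem 1 to each copy, with disjoint auxiliary atoms, gives a common acyclic exact program of size $N^{O(1)}$ with $O(N)$ negated atoms.

Let $P$ be any common exact program for the encoded effects. Obtain $P'$ by taking the original facts $e$ as new atoms and adding the rule $x\leftarrow e$ for each $x\in\mathrm{bin}(\{e\})$. Then $\nu(P')=\nu(P)$ and $|P'|=|P|+2Nk^{16}$.

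The added rules derive exactly $\mathrm{bin}(T)$ from $T$. Hence the reduct of $P'$ at $T$ consists of $P^{\mathrm{bin}(T)}$ and those rules. If the $i$-th effect holds with pattern $H_{p_i}$, then (1) and exactness show that this reduct derives $g_i$ from $M\subseteq T$ iff $\mathrm{bin}(M)\supseteq\mathrm{bin}(H_{p_i})$, that is, iff $M\supseteq H_{p_i}$. If the effect does not hold, $g_i$ is not derived. So $P'$ tracks the original copies.

Suppose that $\nu(P)\le N/(32k^{19})$. Then $\nu(P)\le rm/2$, and Theorem 3 gives
$$|P|\ \ge\ k^{k/2}-2Nk^{16}.\tag{2}$$

For item 1, take $r=2^k$. For large $k$ we have $k\le\log N\le2k$, so $N/(\log N)^{20}\le N/(32k^{19})$. The bound (2) is then $N^{\Omega(\log\log N)}$.

For item 2, take $r=k^t$ with $t=\lceil20/\varepsilon\rceil$. For large $k$ we have $N^\varepsilon\ge k^{20}\ge32k^{19}$ and $N\le k^{t+21}$. The bound (2) is then at least $2^k\ge2^{N^{1/(t+21)}}$. □
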